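\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{rs}{Theorem (Robbins and Siegmund)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Convergence of Multi-agent Policy Reciprocity:\\
A Short Proof and Its Exact Scope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy reciprocity (PR) is a multi-agent $Q$-learning rule, due to Wang et
al., in which agents average their estimates with weight $\kappa$ on the
current state and weight $1-\kappa$ on adjacent states. Its main guarantee
asserts almost sure convergence to the optimal value function. That assertion
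is false in general, so it cannot be proved as stated. We show that it holds
for all rewards exactly when $\kappa=1$ or no two distinct states are
adjacent. In every other case it fails, with probability one, for almost every
reward table. For the valid cases we give a short proof: after one linear
recursion is subtracted from the iterates, the remainder contracts along each
sample path. No preliminary boundedness or consensus theorem is needed, and
second moments suffice. This also simplifies the convergence proof of
$QD$-learning. Read in a different seminorm, the same lines prove consensus
for every $\kappa$. Finally, adjacent states can be retained without losing
convergence if their weight decays faster than the learning rate.
\end{abstract}

\section{Introduction}

Agents that observe private rewards can learn a policy that is optimal for the
group by exchanging value estimates. The basic result is the $QD$-learning
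theorem of Kar, Moura and Poor \cite{kmp}. If the agents average their tables
on a faster time scale than they learn, then every table converges to the
optimal value function $Q^*$ of the average reward.

Wang et al.\ \cite{wang} proposed to average over adjacent states as well as
over agents. Their main theorem \cite[Theorem~3]{wang} states that the
resulting rule, policy reciprocity (PR), still converges to $Q^*$. Their
argument follows the three stages of \cite{kmp}. It first bounds the iterates
by a rescaling argument, then proves consensus from pathwise decay estimates,
and finally treats the network average as a perturbed single-agent algorithm.

In this paper we replace the three stages by one comparison. We also show that
the theorem must be corrected. Fast averaging equalizes whatever it is applied
to. Across agents this is the intended effect, but across states it erases
differences that are present in $Q^*$. We therefore do not prove the theorem
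for every $\kappa$. We prove it for each choice of $\kappa$ and adjacency
weights for which it is true, and we disprove it for all the others.

\subsection{Main Contributions}

First, we prove consensus for every $\kappa$, and convergence to $Q^*$ in the
valid cases, by a single argument (Theorems~\ref{thm:consensus}
and~\ref{thm:conv}). It consists of one identity and two short lemmas. The
only results it quotes are the classical Bellman equation and the
supermartingale theorem of Robbins and Siegmund. No lemma of \cite{wang} or
\cite{kmp} is used.

Second, the argument needs less than the earlier ones. Second moments replace
moments of order $2+\varepsilon_1$, and the step-size restriction
$\tau_2<\tau_1-1/(2+\varepsilon_1)$ becomes $\tau_2<\tau_1$. The communication
graphs may depend on the past and on the current rewards.

Third, we determine the scope of the guarantee (Theorem~\ref{thm:fail} and
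Corollary~\ref{cor:scope}), locate the error in \cite{wang}, and find how fast
the weight on adjacent states must decay to restore convergence.

\section{Related Works}

\subsection{Distributed $Q$-learning}

For $\kappa=1$, PR is $QD$-learning, and its convergence is due to Kar, Moura
and Poor \cite[Theorem~3.1]{kmp}. That is the closest earlier proof, and in
this case our contribution is the new argument and the weaker hypotheses. The
proof in \cite{kmp} draws on the mixed time-scale estimates of \cite{kmp2},
which use moments of order greater than two. Lim and Lee \cite{lim} obtain
finite-time bounds for a constant-step variant, again by treating boundedness,
disagreement and the average in turn. Lee and Panagou \cite{lee} reduce a
Byzantine-resilient algorithm to the theorem of \cite{kmp}. Morral, Bianchi and
Fort \cite{morral} study distributed stochastic approximation with second
moments, but take boundedness as a hypothesis. We know of no earlier proof of
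the $QD$-learning theorem that avoids the three stages.

\subsection{Stochastic Approximation Arguments}

Several of our ingredients are borrowed. Subtracting a linear noise recursion
and then using a max-norm contraction goes back to Tsitsiklis \cite{tsi} and
Jaakkola, Jordan and Singh \cite{jjs}; our Lemma~\ref{lem:contract} is a
standard step from that literature. Evaluating the noise at $Q^*$, so that its
size does not depend on the iterates, is taken from Wainwright's analysis of
single-agent $Q$-learning \cite{wain}. The span seminorm is a standard tool in
dynamic programming \cite{put}. The squared distance to a convex set is a
familiar Lyapunov function, used for instance by Blackwell \cite{black}, and
Robbins--Siegmund arguments for convergence to a set appear in \cite{liu}.

What we add is to put the communication step inside the noise recursion, and
to analyze that recursion on a single time scale. For the latter we keep only
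a large fixed multiple of the learning rate from the consensus weight, and show
that the surplus averaging does no harm.

\section{Multi-agent Policy Reciprocity}

\subsection{Background}

There are $N\ge2$ agents, a finite state set $\mathcal S$, a finite action set
$\mathcal A$, and a discount factor $\gamma\in(0,1)$. As in the analysis of
\cite{wang}, all tables are indexed by $\X=\mathcal S\times\mathcal A$, and all
agents update the same pair $x_t=(s_t,a_t)$ at time $t$. They then observe a
next state $s_{t+1}$ and rewards $r_t\in\mathbb R^N$, one coordinate per agent.

Let $p(s'|x)$ be the transition law and $R(x)\in\mathbb R^N$ the vector of mean
rewards. A bar denotes the average over agents. The target $Q^*$ is the unique
solution of the Bellman equation
\begin{equation}\label{eq:bellman}
Q^*(x)=\bar R(x)+\gamma\sum_{s'}p(s'|x)V^*(s'),
\end{equation}
where $V^*(s)=\max_aQ^*(s,a)$. We write $|\cdot|$ for the Euclidean norm,
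$\one$ for the all-ones vector, and $J=\one\one^T/N$.

\subsection{Policy Reciprocity with Tabular $Q$-values}

Adjacency is described by a stochastic matrix $W$ on $\mathcal S$, which acts
on tables by $(WQ)(s,a)=\sum_{s'}W(s,s')Q(s',a)$. In \cite{wang}, $W(s,s')$ is
proportional to $e^{-\rho}$ when the $\ell_0$-distance $\rho$ between $s$ and
$s'$ is at most a given adjacency level, and is zero otherwise. Thus $W=I$
means that no two distinct states are adjacent. Our theorems allow any
stochastic $W$.

Let $Q_i^t$ be the table of agent $i$, with arbitrary initial values, and put
\[
q_t(x)=\big(Q_i^t(x)\big)_{i\le N},\quad
v_t=\big(\max_aQ_i^t(s_{t+1},a)\big)_{i\le N}.
\]
Throughout, $k=k(t)$ is the number of visits to $x_t$ before time $t$. At time
$t$ only the entry $x=x_t$ changes, according to
\begin{equation}\label{eq:pr}
\begin{split}
q_{t+1}(x)={}&q_t(x)+\alpha_k\big(r_t+\gamma v_t-q_t(x)\big)\\
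&-\kappa\beta_kN^{-1}L_tq_t(x)\\
&+(1-\kappa)\beta_k\big((W\bar Q^t)(x)\one-q_t(x)\big).
\end{split}
\end{equation}
Here $\kappa\in[0,1]$, and $L_t$ is the Laplacian of the communication graph.
This is the vector recursion analyzed in \cite{wang}. For the complete graph,
$L_t=N(I-J)$, it is the scalar PR rule in which every agent averages over all
agents.

It helps to separate the two effects of reciprocity. Define
\begin{align*}
B_t&=\kappa N^{-1}L_t+(1-\kappa)(I-J),\\
A_t&=(1-\alpha_k)I-\beta_kB_t,\\
g_t&=(W\bar Q^t)(x_t)-\bar Q^t(x_t).
\end{align*}
Then \eqref{eq:pr} is the case $\eta_k=(1-\kappa)\beta_k$ of
\begin{equation}\label{eq:main}
q_{t+1}(x)=A_tq_t(x)+\alpha_k(r_t+\gamma v_t)+\eta_kg_t\one .
\end{equation}
So PR is $QD$-learning with Laplacian $B_t$, plus a shift that is the same for
all agents. We study \eqref{eq:main} with an arbitrary deterministic sequence
$\eta_k\ge0$.

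\subsection{Theoretical Analysis}

Let $\{\F_t\}$ be a filtration such that $x_t$ and the tables $Q_i^t$ are
$\F_t$-measurable, while $r_t$ and $L_t$ are $\F_{t+1}$-measurable.

\begin{assumption}[Sampling]\label{as:sample}
$\mathbb P(s_{t+1}=s'|\F_t)=p(s'|x_t)$ and $\E[r_t|\F_t]=R(x_t)$. Moreover,
$\E[|r_t|^2|\F_t]$ is bounded by a constant.
\end{assumption}

\begin{assumption}[Exploration]\label{as:visit}
Almost surely, every $x\in\X$ is visited infinitely often.
\end{assumption}

\begin{assumption}[Connectivity]\label{as:graph}
Each $L_t$ is the Laplacian of an undirected graph with edge weights in
$[0,1]$. The second smallest eigenvalue of $\E[L_t|\F_t]$ is at least a
constant $\lambda_0>0$.
\end{assumption}

\begin{assumption}[Weights]\label{as:step}
The sequences $\alpha_k,\beta_k$ are positive and deterministic,
$\alpha_k+\beta_k\le1$ for large $k$, and
\[
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad
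\alpha_k/\beta_k\to0 .
\]
\end{assumption}

\begin{remark}
These conditions include the setting of \cite{wang} and \cite{kmp}. There the
rewards have moments of order $2+\varepsilon_1$. The Laplacians are i.i.d.,
independent of the past and connected on average; \cite{wang} uses this
through a lemma quoted from \cite{kmp2}. The weights are
\begin{equation}\label{eq:poly}
\alpha_k=a_0(k+1)^{-\tau_1},\qquad\beta_k=b_0(k+1)^{-\tau_2},
\end{equation}
with $a_0,b_0>0$, $1/2<\tau_1\le1$ and
$0<\tau_2<\tau_1-1/(2+\varepsilon_1)$. The factor $N^{-1}$ in \eqref{eq:pr},
absent in \cite{kmp}, can be absorbed into $b_0$ when $\kappa=1$.
\end{remark}

Assumptions~\ref{as:sample}--\ref{as:step} are in force in all the results
below.

\begin{theorem}[Consensus]\label{thm:consensus}
For every $\kappa$, $W$ and $\{\eta_k\}$, the iterates \eqref{eq:main} satisfy
\[
\mathbb P\Big(\lim_{t\to\infty}\big|Q_i^t(x)-\bar Q^t(x)\big|=0\Big)=1
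\quad\text{for all }i,x.
\]
\end{theorem}

Theorem~\ref{thm:consensus} contains \cite[Theorem~2]{wang} in full. The common
shift is invisible to differences between agents, which is why it is
unrestricted here.

\begin{theorem}[Convergence]\label{thm:conv}
If $\eta_k/\alpha_k\to0$, or if $W=I$, then the iterates \eqref{eq:main}
satisfy
\[
\mathbb P\Big(\lim_{t\to\infty}Q_i^t(x)=Q^*(x)\Big)=1
\quad\text{for all }i,x.
\]
\end{theorem}

Theorem~\ref{thm:conv} covers PR with $\kappa=1$, for which $\eta_k=0$.
Boundedness of the iterates is a consequence of it and is not used in the
proof. For $\kappa<1$, PR has $\eta_k/\alpha_k\to\infty$, and the next result
applies instead.

\begin{theorem}[Failure of convergence]\label{thm:fail}
If $\liminf_k\eta_k/\alpha_k>0$ and $WQ^*\ne Q^*$, then almost surely no
agent's table converges to $Q^*$.
\end{theorem}

Together these theorems settle the claim of \cite[Theorem~3]{wang}.

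\begin{corollary}\label{cor:scope}
Fix $p$, $\gamma$, $\kappa$ and $W$, and consider PR as in \eqref{eq:pr}. If
$\kappa=1$ or $W=I$, then all tables converge to $Q^*$ almost surely, whatever
the rewards. Otherwise, for Lebesgue-almost every $\bar R\in\mathbb R^{\X}$,
almost surely no table converges to $Q^*$.
\end{corollary}

\begin{remark}
Adjacent states can still be used if their weight is reduced over time. On the
complete graph $B_t=I-J$ for every $\kappa$, so \eqref{eq:main} with
$\eta_k=(1-\kappa_k)\beta_k$ is PR with a visit-dependent parameter
$\kappa_k$. Take the weights \eqref{eq:poly} and $1-\kappa_k=(k+1)^{-\sigma}$
with $\sigma\ge0$. When $WQ^*\ne Q^*$, Theorems~\ref{thm:conv}
and~\ref{thm:fail} show that the tables converge to $Q^*$ if and only if
$\sigma>\tau_1-\tau_2$.
\end{remark}

\section{Counterexamples}\label{sec:examples}

Both examples use \eqref{eq:pr} with any fixed $\kappa<1$. Two agents on the
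complete graph have the same rewards and initial tables, so they share one
table $Q$ at all times. The states are $0,1\in\mathbb R$ and the adjacency
level is one. The weights of \cite{wang} are then
$W(0,1)=W(1,0)=\omega:=1/(1+e)$. In \eqref{eq:poly} we take $a_0=b_0=1/2$,
$\tau_1=1$ and $\tau_2=1/2$, which is admissible in \cite{wang} with
$\varepsilon_1=2$.

\subsection{Adjacent States with Different Values}

Let there be one action, let each next state be uniform, and let the reward in
state $s$ be $s$. Then $Q^*(1)-Q^*(0)=1$. Starting from zero, the table stays
in $[0,1/(1-\gamma)]$. At a visit to either state, the gap
$G_t=Q^t(1)-Q^t(0)$ therefore satisfies
\[
|G_{t+1}|\le(1-\omega\eta_k)|G_t|+\alpha_k/(1-\gamma).
\]
Since $\alpha_k/\eta_k\to0$ and $\sum_k\eta_k=\infty$, we get $G_t\to0$. Hence
$Q^t$ does not converge to $Q^*$, contrary to \cite[Theorem~3]{wang}. The
example also refutes \cite[Corollary~1]{wang}, according to which the iterates
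approach those for $\kappa=1$.

The proof of \cite[Theorem~3]{wang} relies on a false lemma,
\cite[Lemma~9]{wang}. It claims that
$z_{t+1}\le(1-\alpha_t)z_t+(\alpha_t+\beta_t)\varepsilon_t$ and $\beta_t\to0$
force $\limsup z_t\le\limsup\varepsilon_t$. The choice
$\alpha_t=\beta_t=1/(t+2)$, $\varepsilon_t=1$, $z_t=2$ contradicts this.

\subsection{Adjacent States with Equal Values}

Adding the hypothesis $WQ^*=Q^*$ does not rescue the theorem. Let there be two
actions, \emph{stay} and \emph{switch}, with the obvious deterministic
transitions. Let all rewards be zero, so that $Q^*=WQ^*=0$. Start from
$Q^0\equiv1$; the entries then remain in $[0,1]$.

Write $f(s)=Q(s,\text{stay})$. While the system stays in $s$, the value
$f(1-s)$ is frozen, and $G_t=f(1-s)-f(s)$ satisfies
$G_{t+1}\le(1-\omega\eta_k)G_t+\alpha_k$. Staying forever would give
$\limsup G_t\le0$. So if $f(1-s)>1/2$, staying long enough makes $f(s)>1/2$.

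In each state, play \emph{stay} at least once, continue until $f(s)>1/2$, and
then play \emph{switch}. By induction, $f(1-s)>1/2$ throughout each sojourn in
$s$, and each sojourn ends. All four pairs are visited infinitely often, yet
$\max_sf(s)>1/2$ at all times.

\appendices

\section{Proof of Main Results}

\subsection{An Existing Result}

We use the following form of the theorem in \cite{rs}.

\begin{rs}
Let $U_t,b_t,c_t$ be nonnegative, finite and $\F_t$-measurable, with $U_t$
integrable. Suppose that $\E[U_{t+1}|\F_t]\le U_t-c_t+b_t$ and that
$\sum_tb_t<\infty$ almost surely. Then, almost surely, $U_t$ converges and
$\sum_tc_t<\infty$.
\end{rs}

\subsection{Proof of Theorems~\ref{thm:consensus} and~\ref{thm:conv}}

\begin{proof}
The matrix $B_t$ is a Laplacian with edge weights in $[0,1/N]$. Together with
Assumption~\ref{as:graph}, this gives
\begin{equation}\label{eq:B}
0\preceq B_t\preceq I,\qquad\E[B_t|\F_t]\succeq\lambda(I-J),
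\end{equation}
where $\lambda=\kappa\lambda_0/N+1-\kappa>0$. Also $B_t\one=0$, and once
$\alpha_k+\beta_k\le1$, the matrix $A_t$ is $1-\alpha_k$ times a stochastic
matrix.

\emph{Step 1: the noise at the optimum.} Put
\[
y_t=r_t+\big(\gamma V^*(s_{t+1})-Q^*(x_t)\big)\one .
\]
The conditional second moment of $y_t$ is bounded, and by \eqref{eq:bellman},
\begin{equation}\label{eq:mean}
\E[y_t|\F_t]=R(x_t)-\bar R(x_t)\one\ \perp\ \one .
\end{equation}
Define $z_t(x)\in\mathbb R^N$ by $z_0=0$ and
\begin{equation}\label{eq:z}
z_{t+1}(x_t)=A_tz_t(x_t)+\alpha_ky_t,
\end{equation}
the other entries being unchanged. This linear recursion does not involve the
tables. The two lemmas below are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:noise}
Almost surely, $z_t(x)\to0$ for every $x$.
\end{lemma}

\emph{Step 2: the remainder.} Let $d_t(x)=q_t(x)-Q^*(x)\one-z_t(x)$. Subtract
\eqref{eq:z} from \eqref{eq:main} and use $A_t\one=(1-\alpha_k)\one$. The
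rewards cancel, and for $x=x_t$,
\begin{equation}\label{eq:d}
\begin{split}
d_{t+1}(x)={}&A_td_t(x)+\alpha_k\gamma\big(v_t-V^*(s_{t+1})\one\big)\\
&+\eta_kg_t\one .
\end{split}
\end{equation}
From now on, fix a sample path on which $z_t\to0$ and every pair is visited
infinitely often. On it, $k(t)\to\infty$.

\emph{Step 3: contraction.} For $u\in\mathbb R^N$, let
\[
\|u\|=\begin{cases}
\max_iu_i-\min_iu_i&\text{for Theorem~\ref{thm:consensus}},\\
\max_i|u_i|&\text{for Theorem~\ref{thm:conv}},
\end{cases}
\]
and put $D_t=\max_x\|d_t(x)\|$. In both cases it suffices to prove
$D_t\to0$. We bound the three terms of \eqref{eq:d}.

A stochastic matrix increases neither seminorm. Thus, for large $t$,
\[
\|A_td_t(x)\|\le(1-\alpha_k)\|d_t(x)\| .
\]
Next, apply $|\max_af(a)-\max_af'(a)|\le\max_a|f(a)-f'(a)|$ to the tables of
two agents in the first case, and to $Q_i^t$ and $Q^*$ in the second. This
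gives
\[
\begin{split}
\|v_t-V^*(s_{t+1})\one\|&\le\max_{x'}\|q_t(x')-Q^*(x')\one\|\\
&\le D_t+o(1).
\end{split}
\]
The last term of \eqref{eq:d} has seminorm zero in the first case, and it
vanishes if $W=I$. In the remaining case $\eta_k=o(\alpha_k)$ and
$|g_t|\le2\max_{i,x'}|Q_i^t(x')|\le2D_t+O(1)$, so the term is
$o(\alpha_k)(1+D_t)$.

Set $\gamma'=(1+\gamma)/2$. We have shown that there are $\varepsilon_t\to0$
such that, for all large $t$,
\begin{equation}\label{eq:contract}
\|d_{t+1}(x_t)\|\le(1-\alpha_k)\|d_t(x_t)\|
+\alpha_k(\gamma'D_t+\varepsilon_t).
\end{equation}

\begin{lemma}\label{lem:contract}
Let the sequence $x_t$ visit every element of $\X$ infinitely often. Let
$f_t:\X\to[0,\infty)$ satisfy $f_{t+1}(x)=f_t(x)$ for $x\ne x_t$, and put
$F_t=\max_xf_t(x)$. Suppose that, for all large $t$,
\[
f_{t+1}(x_t)\le(1-\alpha_k)f_t(x_t)+\alpha_k(\gamma'F_t+\varepsilon_t),
\]
where $0\le\gamma'<1$ and $\varepsilon_t\to0$. Then $F_t\to0$.
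\end{lemma}

By \eqref{eq:contract}, the lemma applies to $f_t(x)=\|d_t(x)\|$. Hence
$D_t\to0$, which proves both theorems.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

\begin{proof}
Choose $x$ with $\Delta:=(WQ^*)(x)-Q^*(x)\ne0$. Average \eqref{eq:main} over
the agents, using $\one^TB_t=0$. At each visit to $x$,
\[
\begin{split}
&\bar Q^{t+1}(x)-\bar Q^t(x)=\alpha_k\bar y_t+\eta_kg_t\\
&\quad+\alpha_k\big[\gamma\big(\bar v_t-V^*(s_{t+1})\big)
-\big(\bar Q^t(x)-Q^*(x)\big)\big].
\end{split}
\]
By \eqref{eq:mean}, $\E[\bar y_t|\F_t]=0$. The partial sums of
$\alpha_k\bar y_t$ over the visits to $x$ thus form a martingale. It is bounded
in $L^2$ because $\sum_k\alpha_k^2<\infty$, so it converges almost surely.

Consider the event that some table converges to $Q^*$. By
Theorem~\ref{thm:consensus}, all tables do so almost surely on this event. The
square bracket then tends to zero, and $g_t\to\Delta$ along the visits to $x$.
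Since $\alpha_k=O(\eta_k)$, the increment above equals
$\alpha_k\bar y_t+\eta_k(\Delta+o(1))$. But $\sum_k\eta_k=\infty$, so
$|\bar Q^t(x)|\to\infty$, which contradicts convergence. The event therefore
has probability zero.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:scope}}

\begin{proof}
The first statement is Theorem~\ref{thm:conv}. Suppose that $\kappa<1$ and
$W\ne I$. Then $\eta_k/\alpha_k\to\infty$, and $\{Q:WQ=Q\}$ is a proper
subspace of $\mathbb R^{\X}$. Equation \eqref{eq:bellman} expresses $\bar R$ as
a Lipschitz function of $Q^*$, from $\mathbb R^{\X}$ to itself. The image of
that subspace under this function has Lebesgue measure zero.
Theorem~\ref{thm:fail} applies to every $\bar R$ outside the image.
\end{proof}

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
We first note that if $M$ is symmetric and $0\preceq M\preceq I$, then for all
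vectors $u,c$,
\begin{equation}\label{eq:firm}
|Mu+c|^2\le|u+c|^2+|c|^2 .
\end{equation}
Indeed, $w=u-Mu$ satisfies $\ip{w}{u}\ge|w|^2$. Hence
$|u+c-w|^2-|u+c|^2\le-|w|^2-2\ip{w}{c}\le|c|^2$.

Fix $x$ and $\delta>0$. Let $U_t=(|z_t(x)|-\delta)_+^2$, the squared distance
from $z_t(x)$ to the ball of radius $\delta$ about the origin. By
\eqref{eq:z}, each $U_t$ is integrable. It suffices to prove that $U_t\to0$
almost surely, since we may then take $\delta=1,1/2,1/3,\dots$

Put $m=R(x)-\bar R(x)\one$, and choose $K>0$ with
$|m|^2\le4K\lambda\delta^2$. At a visit to $x$, write $z=z_t(x)$ and split
\eqref{eq:z} as
\begin{gather*}
z_{t+1}(x)=Mz+\alpha_k\xi,\\
M=I-(\beta_k-K\alpha_k)B_t,\qquad\xi=y_t-z-KB_tz .
\end{gather*}
For large $k$ we have $K\alpha_k\le\beta_k\le1$, so $0\preceq M\preceq I$. With
$z_\perp=(I-J)z$, relations \eqref{eq:B} and \eqref{eq:mean} give
\begin{equation}\label{eq:drift}
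\begin{split}
\E[\ip{z}{\xi}|\F_t]&\le|m||z_\perp|-K\lambda|z_\perp|^2-|z|^2\\
&\le\delta^2-|z|^2 .
\end{split}
\end{equation}

Let $\theta=(1-\delta/|z|)_+$, with $\theta=0$ if $z=0$, so that
$U_t=|\theta z|^2$. The point $(1-\theta)z$ lies in the ball, and hence so does
$M(1-\theta)z$. Measuring the distance to this last point and using
\eqref{eq:firm},
\[
U_{t+1}\le|M\theta z+\alpha_k\xi|^2
\le U_t+2\alpha_k\theta\ip{z}{\xi}+2\alpha_k^2|\xi|^2 .
\]
Now $\theta(\delta^2-|z|^2)\le-U_t$, because
$\delta^2\le\delta|z|=(1-\theta)|z|^2$ when $\theta>0$. Also
$|z|\le\delta+\sqrt{U_t}$, so $2\E[|\xi|^2|\F_t]\le C(1+U_t)$ for a constant
$C$. By \eqref{eq:drift}, there is a deterministic $k_0$ such that, at every
visit with $k\ge k_0$,
\[
\begin{split}
\E[U_{t+1}|\F_t]&\le(1-2\alpha_k)U_t+C\alpha_k^2(1+U_t)\\
&\le U_t-\alpha_kU_t+C\alpha_k^2 .
\end{split}
\]
Apply the Robbins--Siegmund theorem with $c_t=\alpha_kU_t$ and
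$b_t=C\alpha_k^2$ at these visits. At the first $k_0$ visits take $c_t=0$ and
$b_t=\E[U_{t+1}|\F_t]$, and at all other times take $b_t=c_t=0$. Almost surely,
$U_t$ converges and the sum of $\alpha_kU_t$ over the visits to $x$ is finite.
Since $\sum_k\alpha_k=\infty$, the limit is zero.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}

\begin{proof}
For large $t$ we have $\alpha_k\le1$ and $\varepsilon_t\le1-\gamma'$, so
$F_{t+1}\le\max\{F_t,1\}$. Thus $F=\limsup_tF_t$ is finite. Take any
$c>\gamma'F$. Eventually $\gamma'F_t+\varepsilon_t\le c$, and from then on each
visit to $x$ multiplies $(f_t(x)-c)_+$ by at most $1-\alpha_k$. Since
$\sum_k\alpha_k=\infty$, we get $\limsup_tf_t(x)\le c$ for every $x$, and so
$F\le c$. Therefore $F\le\gamma'F$, that is, $F=0$.
\end{proof}

\section*{Conclusions}

Tabular PR is $QD$-learning plus a shift common to all agents. Subtracting one
linear recursion proves consensus regardless of the shift, and proves
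convergence to $Q^*$ when the shift is negligible relative to the learning
rate. With a fixed $\kappa<1$ and any adjacency between distinct states, the
shift dominates, and convergence to $Q^*$ fails for almost every reward table.
For that regime we have not identified the limiting behavior of the common
table, and we neither use nor prove the boundedness claim of
\cite[Theorem~1]{wang}. Our results do not concern the deep version of PR or
its finite-time performance.

\end{document}
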